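# One-Goal Prefixes Are the Only Monotone Strategy Quantifiers Obeying the Fixpoint Laws of ATL

Claude

*Autonomous unpublished manuscript*

**Abstract.** *One-Goal Strategy Logic* (SL[1G], for short) extends ATL\* without raising its complexity. It owes this to *elementariness*: a quantification over strategies can be traded for a quantification over actions at each step. We prove a converse. Fix a finite set of agents and take any monotone generalized quantifier over profiles of perfect-recall strategies. We ask that it be invariant under renaming of strategies, accept the true goal, and reject the false one, but we do not ask that it be definable in any logic. If its safety and reachability goals obey the fixpoint laws of ATL, then on all LTL goals it is equivalent to a linear quantification prefix followed by a single agent binding. This holds over countable concurrent game structures and, separately, over finite ones. For a quantifier with several goals, the same conclusion holds, with all goals but one ignored, provided that the quantifier and its dual validate the induction rule for safety. Thus, SL[1G] is the most expressive logic built from such quantifiers. We also prove that ATL\* is exactly the fragment of SL[1G] invariant under alternating bisimulation. With at least two agents, deciding whether an SL[1G] sentence is expressible in ATL\* is 2ExpTime-complete.

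## 1 Introduction

Logics for strategic reasoning describe what the components of an open system can enforce against one another. The best known is *Alternating-Time Temporal Logic* (ATL\*, for short) [3], whose modality $\langle\!\langle C\rangle\!\rangle\psi$ states that the coalition $C$ can enforce the temporal goal $\psi$. This modality quantifies over infinite objects, yet it can be evaluated one step at a time. For $Q=\langle\!\langle C\rangle\!\rangle$, we have

$$Q\,\mathsf G p\;\equiv\;\nu Z.\,(p\wedge Q\,\mathsf X Z),\qquad\qquad Q\,\mathsf F p\;\equiv\;\mu Z.\,(p\vee Q\,\mathsf X Z).\tag{FP}$$

These laws underlie the model-checking algorithm [3] and the axiomatization [9] of the fragment ATL.

*Strategy Logic* (SL, for short) [6,19] makes strategies first-order objects, which can be quantified and then bound to agents. Its satisfiability problem is as hard as second-order arithmetic [21]. To understand the gap between the two logics, Mogavero, Murano, Perelli, and Vardi [15,16,17] isolated *One-Goal Strategy Logic* (SL[1G], for short). In this fragment, every block of quantifiers is followed by one binding and one goal. They proved that it is *elementary*, i.e., that existential strategies can be assembled from separate choices of actions, one for each history. From this they derived a 2ExpTime satisfiability procedure, and they proposed the one-goal restriction as the explanation of the good behavior of ATL\*.

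Their results show that the restriction is sufficient for step-by-step reasoning. They leave open whether it is necessary. Many other notions of ability are conceivable. One can test a goal under several bindings, order the quantifiers partially, count strategies, or quantify over sets of strategies or lotteries on them. Any of these might have produced a larger logic to which the same reasoning applies.

We show that none of them does. We consider arbitrary generalized quantifiers, in the sense of Lindström [14], applied to the set of strategy profiles that achieve a goal. Such a quantifier may inspect this set in any way that does not depend on the names of the strategies. We require it to accept the true goal and reject the false one. Our main result (Theorem 3) implies the following, both over countable and over finite game structures.

> *A monotone strategy quantifier satisfies* (FP) *if and only if it is equivalent, on all LTL goals, to a one-goal prefix.*

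So the existential and universal quantifiers, their linear order, and the sharing of strategies through a binding are all forced by (FP). For quantifiers with several goals, we replace (FP) by the induction rule for safety, required of the quantifier and of its dual. The restriction to a single goal is then forced as well. In particular, every logic built from finitely many quantifiers that obey these laws over countable structures has a satisfiability problem in 2ExpTime, although no effectiveness is assumed.

The proof has two parts. First, the temporal laws imply that the quantifier and its dual, read on actions, are both preserved by direct products. Second, a combinatorial *rigidity theorem* (Theorem 2) recovers a prefix and a binding from this fact alone.

Two further results complete the picture. The first concerns the law $Q\mathsf X\psi\equiv Q\mathsf XQ\psi$, which [15] presents as the syntactic counterpart of elementariness. Over finite structures, it forces a one-goal prefix on next-time goals even without monotonicity (Theorem 4), but it does not do so on unbounded goals. The second identifies ATL\* as the fragment of SL[1G] invariant under alternating bisimulation, by means of a linear translation (Theorem 5).

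All results concern deterministic games with perfect information and perfect recall. They characterize a method of reasoning and do not say that SL[1G] contains every decidable fragment of SL.

*Related works.* The limits of elementariness have been explored by enlarging the syntax of SL[1G] [18,8]. In particular, Gardy, Bouyer, and Markey [8] showed that it already fails for conjunctions and for disjunctions of goals. Decidable logics with several goals are studied in [1,7]. These works examine given operators, whereas we determine all monotone operators that have a given property. In generalized quantifier theory, van Benthem [5] and Keenan [12] studied when a polyadic quantifier is an iteration of unary ones. Their conditions are different from ours. That prefixes are preserved by products is a case of Horn's theorem [11]. In decision theory, Hammond [10] derived the maximization of an ordering from dynamic consistency in one-person trees, and our result is similar in spirit. Three ideas in our proofs are borrowed. The inversion of a bit along a cycle comes from the treatment of cyclic dependences in [15]. The selection of one goal follows the ultrafilter proof of Arrow's theorem [13]. The construction for ATL\* uses a modular-sum device like the one in Pauly's representation theorem [20].

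Apart from the cited facts recalled in Section 2 and the 2ExpTime lower bound for CTL\*, the paper is self-contained. The proofs are given in the appendixes.

## 2 Preliminaries

Fix a finite non-empty set $\mathrm{Ag}$ of *agents*. A *relation on* a set $A$ is a subset $R\subseteq A^{\mathrm{Ag}}$. We write $R^c$ for its complement and $\top$ for the full relation. For $f:B\to A$, the *pullback* of $R$ is $f^{-1}R=\{e\in B^{\mathrm{Ag}}: f\circ e\in R\}$. Given relations $R_t$ on sets $A_t$, their *product* $\prod_tR_t$ is a relation on $\prod_tA_t$. It contains $e$ iff, for every $t$, the map $a\mapsto e(a)_t$ is in $R_t$.

A *concurrent game structure* (CGS, for short) is a tuple $\mathcal G=\langle \mathrm{AP},\mathrm{Ag},\mathrm{Ac},\mathrm{St},\lambda,\tau,s_0\rangle$. Here $\mathrm{AP}$ is a finite set of propositions, $\mathrm{Ac}$ and $\mathrm{St}$ are countable (possibly finite) sets of actions and states, $\lambda:\mathrm{St}\to2^{\mathrm{AP}}$ is a labeling, and $s_0\in\mathrm{St}$. The elements of $\mathrm{Dc}=\mathrm{Ac}^{\mathrm{Ag}}$ are *decisions*, and $\tau:\mathrm{St}\times\mathrm{Dc}\to\mathrm{St}$ is the transition function. We assume $|\mathrm{Ac}|\ge2$, since duplicating a sole action changes the truth of no SL sentence.

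Throughout, $\mathcal K$ is either the class of all CGSs or the class of finite ones, and equivalences are understood over $\mathcal K$. A non-empty set is *small* if it is countable, in the first case, or finite, in the second.

A *track* (resp., *path*) is a non-empty finite (resp., infinite) sequence of states connected by transitions. The set $\mathrm{Trk}(s)$ of tracks from $s$ is countably infinite. So the set of *strategies* $\mathrm{Str}(s)=\mathrm{Ac}^{\mathrm{Trk}(s)}$ always has the cardinality $\mathfrak c$ of the continuum. Each *profile* in $\mathrm{Str}(s)^{\mathrm{Ag}}$ determines a path from $s$, called its *play*. For an LTL formula $\psi$, we denote by $\mathrm{Win}(\psi,s)$ the set of profiles whose play satisfies $\psi$. It is a relation on $\mathrm{Str}(s)$.

A *signature* is a pair $\sigma=(\wp,\flat)$. The *prefix* $\wp$ is a sequence of existential and universal quantifiers over distinct variables, and the *binding* $\flat$ maps $\mathrm{Ag}$ onto these variables. We write $\sigma(A,R)$ if the first-order sentence $\wp\,R((\flat(a))_{a\in\mathrm{Ag}})$ is true on $A$. This property is unchanged by pullbacks along surjections. The *dual* $\bar\sigma$ exchanges the two kinds of quantifier. In SL[1G], the sentence $\sigma\psi$ holds at $s$ iff $\sigma(\mathrm{Str}(s),\mathrm{Win}(\psi,s))$. The ATL\* modality $\langle\!\langle C\rangle\!\rangle$ is the signature with an injective binding in which existential variables for $C$ precede universal variables for the other agents.

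A *selection* at $s$ is a family $(R_\rho)_{\rho\in\mathrm{Trk}(s)}$ of relations on $\mathrm{Ac}$. A track or path $\pi$ from $s$ *follows* it if $\pi_{j+1}\in\tau(\pi_j,R_{\pi_{\le j}})$ at every step. The selection *ensures* $\psi$ if every path that follows it satisfies $\psi$.

**Theorem 1 (SL[1G] Elementariness [15,16]).** *The sentence $\sigma\psi$ holds at $s$ iff some selection at $s$, with $\sigma(\mathrm{Ac},R_\rho)$ for all $\rho$, ensures $\psi$.*

The original statement assigns to each track a tuple of Skolem functions over actions, and $R_\rho$ is the set of decisions they produce. One consequence is $\sigma\mathsf X\psi\equiv\sigma\mathsf X\sigma\psi$. We also recall from [15,17] that SL[1G] is invariant under decision-unwinding, has the bounded tree-model property, and has a satisfiability problem in 2ExpTime.

## 3 Strategy Quantifiers

We now define the space of operators within which signatures will be characterized.

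*Syntax and semantics.* As in SL, a strategy is an individual that can be examined only through the goals it helps to achieve.

**Definition 1 (Strategy Quantifiers).** A *$k$-goal strategy quantifier*, for $k\geq1$, is a class $Q$ of structures $(D,R_1,\dots,R_k)$, where $|D|=\mathfrak c$ and each $R_i$ is a relation on $D$. The class must be closed under isomorphism, contain $(D,\top,\dots,\top)$, and omit $(D,\emptyset,\dots,\emptyset)$. It is *monotone* if it is closed under enlarging the relations. Its *dual* $\bar Q$ contains $(D,R_1,\dots,R_k)$ iff $Q$ omits $(D,R_1^c,\dots,R_k^c)$. We set
$$\mathcal G,s\models Q(\psi_1,\dots,\psi_k)\quad\text{iff}\quad(\mathrm{Str}(s),\mathrm{Win}(\psi_1,s),\dots,\mathrm{Win}(\psi_k,s))\in Q.$$

For a family $\mathcal Q$ of quantifiers, the sentences of the logic $\mathrm L(\mathcal Q)$ are the Boolean combinations of propositions and of expressions $Q(\psi_1,\dots,\psi_k)$. Here $Q\in\mathcal Q$, and each $\psi_i$ is an LTL formula whose atoms are sentences. The signatures generate SL[1G], and the modalities $\langle\!\langle C\rangle\!\rangle$ generate ATL\*.

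**Example 1 (Monotone Quantifiers).** For a suitable number of agents, each of the following defines a monotone strategy quantifier:

- a prefix followed by a positive Boolean combination of goals under different bindings, as in SL;
- a partially ordered (Henkin) prefix;
- "agent 1 has at least three winning strategies";
- "some finitely supported lottery over the strategies of agent 1 wins with probability at least $1/2$ against all opposing strategies".

*Quantifiers on actions.* Every strategy quantifier can also be read on actions.

**Definition 2 (Action Reading).** Let $0<|A|\le\mathfrak c$ and let $\vec R$ be a $k$-tuple of relations on $A$. We write $Q[A,\vec R]$ if $(D,g^{-1}\vec R)\in Q$ for a map $g:D\to A$ all of whose fibers have size $\mathfrak c$.

Any two such maps differ by a bijection, so the choice of $g$ is irrelevant. Two facts follow. First, $Q[B,f^{-1}\vec R]$ iff $Q[A,\vec R]$, for every surjection $f:B\to A$ with $|B|\le\mathfrak c$. Second, suppose that the truth of each goal $\psi_i$ at $s$ depends only on whether the first decision lies in $R_i$. Then $Q(\vec\psi)$ holds at $s$ iff $Q[\mathrm{Ac},\vec R]$, as one sees by mapping each strategy to its first action.

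*Temporal laws.* There are several natural ways to say that a quantifier can be evaluated one step at a time.

**Definition 3 (Temporal Laws).** Let $Q$ be a monotone $k$-goal strategy quantifier. Each of the following conditions is required in every CGS of $\mathcal K$.

1. $Q$ is *inductive* if, whenever $Q(p_1\to\mathsf Xp_1,\dots,p_k\to\mathsf Xp_k)$ holds at all states, so does $Q(p_1\to\mathsf Gp_1,\dots,p_k\to\mathsf Gp_k)$.
2. $Q$ is *stepwise* if, for all LTL goals and states $s$, the sentence $Q(\vec\psi)$ holds at $s$ iff there are selections $(R^1_\rho),\dots,(R^k_\rho)$ at $s$ such that the $i$-th ensures $\psi_i$ and $Q[\mathrm{Ac},R^1_\rho,\dots,R^k_\rho]$ holds for all $\rho$.
3. For $k=1$, $Q$ *obeys the fixpoint laws* if (FP) holds, where $Z$ is treated as a fresh proposition.

Intuitively, a quantifier is inductive if safety can be proved by a one-step invariant. It is stepwise if it can be replaced by the *same* quantifier over actions, used once for each track. For signatures, being stepwise is exactly Theorem 1. For SL sentences with several bindings, it differs from the elementary semantics of [16], which imposes no constraint when, for example, all variables are existential.

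## 4 Rigidity

This section contains the combinatorial core of the paper, which does not involve time. Call a non-empty set *admissible* if it has size at most $\mathfrak c$, when small means countable, or if it is finite, when small means finite. A *small product* is a product, over a small index set, of relations on small sets.

**Definition 4 (Action Quantifiers).** An *action quantifier* is a property $q(A,R)$ of relations $R$ on admissible sets $A$ such that:

1. $q(A,\top)$ holds and $q(A,\emptyset)$ fails;
2. $q(A,R)$ and $R\subseteq R'$ imply $q(A,R')$;
3. $q(B,f^{-1}R)$ iff $q(A,R)$, for every surjection $f:B\to A$.

Its *dual* is the action quantifier given by $\bar q(A,R)$ iff not $q(A,R^c)$. We say that $q$ is *multiplicative* if both $q$ and $\bar q$ are preserved by small products.

Every signature is multiplicative, since Skolem functions can be applied coordinatewise. On small sets there are no other examples.

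**Theorem 2 (Rigidity).** *For every multiplicative action quantifier $q$, there is a signature $\sigma$ such that $q(A,R)$ iff $\sigma(A,R)$, for all relations $R$ on small sets $A$.*

The signature is found in three stages. First, call a decision *critical* if adding it to some relation changes the value of $q$. Critical decisions can be composed, so one of them separates the agents as much as possible. This decision is the binding.

Second, we play games on one bit. A variable $x$ is existential if $q$ can force $x=0$. A universal variable $x$ precedes an existential variable $y$ if $q$ can force $x=y$. This precedence has no cycle, because a cycle would allow a bit to be copied all the way around and inverted once.

Third, we show that these one-bit games determine $q$. The difficulty is that products provide only independent copies of a game, while several Skolem functions may need to read the same argument. Here the dual is essential: it lets the universal side write one value into all the copies.

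## 5 Characterization

We can now state the main result.

*Maximality of SL[1G].* The induction rule, applied to a chain of games in which a proposition has to survive every round, yields preservation under products. Theorem 2 then provides a signature at the level of actions. One more product, indexed by tracks, lifts it to all temporal goals.

**Theorem 3 (SL[1G] Characterization).** *Let $Q$ be a monotone $k$-goal strategy quantifier, and let $\mathcal K$ be the class of all CGSs or of finite CGSs. Over $\mathcal K$, the following are equivalent:*

1. *there are an index $i$ and a signature $\sigma$ such that $Q(\psi_1,\dots,\psi_k)\equiv\sigma\psi_i$, for all LTL formulas $\psi_1,\dots,\psi_k$;*
2. *$Q$ and $\bar Q$ are stepwise;*
3. *$Q$ and $\bar Q$ are inductive.*

*If $k=1$, they are also equivalent to each of the following:*

4. *$Q$ is stepwise;*
5. *$Q$ obeys the fixpoint laws.*

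Observe that Item 5 mentions only the goals $\mathsf Xp$, $\mathsf Gp$, and $\mathsf Fp$, yet it determines $Q$ on all of LTL. With one agent, its only solutions are the path quantifiers $\mathsf E$ and $\mathsf A$ of CTL\*. With two agents, they are the ATL\* modalities, their duals, and the two quantifiers in which both agents use the same strategy.

**Corollary 1 (SL[1G] Maximality).** *Let $\mathcal Q$ be a family of monotone strategy quantifiers, each meeting one of the conditions of Theorem 3 over $\mathcal K$. Then every sentence of $\mathrm L(\mathcal Q)$ is equivalent over $\mathcal K$ to an SL[1G] sentence. If $\mathcal K$ is the class of all CGSs, then $\mathrm L(\mathcal Q)$ is invariant under decision-unwinding and has the bounded tree-model property. If moreover $\mathcal Q$ is finite, its satisfiability problem is in 2ExpTime.*

The signatures form such a family, so the bound on expressiveness is attained. The next example shows that the condition on the dual in Item 3 cannot be dropped, even for $k=1$.

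**Example 2 (Two Opponents).** With two agents, let $Q$ be defined by $\forall x\forall x'\exists y\,(R(x,y)\wedge R(x',y))$. It is inductive: given $x$ and $x'$, choose at each track an action for $y$ that preserves the invariant against both. It accepts the inequality relation on three actions and rejects the one on two actions. No signature for two agents distinguishes these relations, so $Q$ is not equivalent to a signature.

*Requantification.* For goals of bounded depth on finite structures, a single law suffices, and monotonicity need not be assumed.

**Theorem 4 (Requantification).** *Let $Q$ be a $1$-goal strategy quantifier, not necessarily monotone. Suppose that $Q\mathsf X\psi\equiv Q\mathsf XQ\psi$ over finite CGSs, for all LTL formulas $\psi$. Then there is a signature $\sigma$ such that $Q\psi\equiv\sigma\psi$ over finite CGSs, for all LTL formulas $\psi$ whose only temporal operator is $\mathsf X$.*

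The conclusion does not extend to reachability.

**Example 3 (Finitely Many Opponents).** With two agents, let $(D,R)\in Q$ iff, for every finite $Y\subseteq D$, there is a $y$ with $R(x,y)$ for all $x\in Y$. This quantifier is monotone. Over finite CGSs, it satisfies the requantification law and its action reading is $\exists y\forall x$ (see Appendix B). Now consider matching pennies, repeated until the coins match, at which point $p$ becomes true. The sentence $Q\,\mathsf Fp$ holds, since $y$ can copy the $j$-th member of $Y$ in round $j$. However, $\mu Z.(p\vee Q\,\mathsf XZ)$ fails, since no single action matches both coins.

## 6 From SL[1G] to ATL\*

We finally identify the additional property that singles out ATL\*.

A signature $\sigma$ *forces* a set $Y\subseteq\mathrm{St}$ at $s$ if $\sigma(\mathrm{Ac},\{d:\tau(s,d)\in Y\})$. An *alternating bisimulation* [4,2] is a binary relation between equally labeled states of two CGSs with the following property, in both directions. Whenever some $\langle\!\langle C\rangle\!\rangle$ forces $Y$ at one of two related states, it forces at the other the set of states related to a member of $Y$. A sentence is *invariant* if it has the same truth value at related states.

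**Definition 5 (Collapse).** If the last quantifier of $\sigma$ is universal, set $\sigma^\natural=\langle\!\langle E\rangle\!\rangle$, where $E$ is the set of agents bound to existential variables. Otherwise, let $\sigma^\natural$ be the dual of $(\bar\sigma)^\natural$. For an SL[1G] sentence $\varphi$, the ATL\* sentence $\varphi^\natural$ is obtained by replacing each signature $\sigma$ with $\sigma^\natural$.

Intuitively, we can modify any game so that agents may delegate their moves to whoever moves last. This changes the power of no coalition, but it reduces every signature to its collapse.

**Theorem 5 (ATL\* Characterization).** *For an SL[1G] sentence $\varphi$, the following are equivalent over $\mathcal K$:*

1. *$\varphi$ is invariant under alternating bisimulation;*
2. *$\varphi\equiv\varphi^\natural$;*
3. *$\varphi$ is equivalent to some ATL\* sentence.*

*Over all CGSs, and with at least two agents, deciding these conditions is 2ExpTime-complete.*

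Consequently, in any logic $\mathrm L(\mathcal Q)$ covered by Corollary 1, every sentence invariant under alternating bisimulation is expressible in ATL\*.

## A Proofs of Section 4

In this appendix, $q$ is a multiplicative action quantifier. We omit the underlying set when it is clear, and we call every element of a relation a decision. A *$q$-product* is a small product of relations that satisfy $q$. It satisfies $q$, and a finite product of $q$-products is again a $q$-product. The same holds for $\bar q$.

**Lemma 1 (Meeting).** *Suppose that $q(B,P)$ and $\bar q(A,S)$ hold, and let $Z\subseteq B\times A$ project onto both $B$ and $A$. Then there are $e\in P$ and $e'\in S$ with $(e(a),e'(a))\in Z$ for every agent $a$.*

*Proof.* Pull $P$ and $S$ back along the projections, obtaining relations $P'$ and $S'$ on $Z$ with $q(P')$ and $\bar q(S')$. If they were disjoint, monotonicity would give $q(S'^c)$, contradicting $\bar q(S')$. A common element gives $e$ and $e'$. ∎

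*Binding.* A triple $(T,W,c)$ is *critical* if $T$ is finite, $W$ is a relation on $T$, $c\in T^{\mathrm{Ag}}$, and $q(W\cup\{c\})$ holds while $q(W)$ fails. Such triples exist: take a singleton $T$ and $W=\emptyset$.

Fix a critical triple $(T,W,\flat)$ in which $\flat$ takes as many distinct values as possible. Let $V\subseteq T$ be the range of $\flat$, and call its elements *variables*. A decision $e$, over any set, is *compatible* if $e(a)=e(a')$ whenever $\flat(a)=\flat(a')$. In that case, $e(x)$ denotes the common action of the agents bound to $x\in V$.

**Lemma 2 (Binding).** *For a relation $R$ on a finite set, $q(R)$ and $\bar q(R)$ depend only on the compatible decisions in $R$.*

*Proof.* For $R$ on a finite set $A$, define the following relation on $T\times A$:
$$R^+=(W\times\top)\cup(\{\flat\}\times R).$$
If $q(R)$ holds, then so does $q(R^+)$, because $R^+$ contains the $q$-product $(W\cup\{\flat\})\times R$. If $q(R)$ fails, then so does $q(R^+)$, because $R^+$ is disjoint from the $\bar q$-product $W^c\times R^c$.

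Now let $(A,R,c)$ be any critical triple. Since $(R\cup\{c\})^+=R^+\cup\{(\flat,c)\}$, the triple $(T\times A,R^+,(\flat,c))$ is critical. By the choice of $\flat$, the decision $(\flat,c)$ takes no more values than $\flat$ does. Hence $c$ is compatible.

So adding or removing one incompatible decision never changes the value of $q$ on a finite set. There are finitely many decisions, which proves the claim for $q$. The claim for $\bar q$ follows by complementation. ∎

*Quantifiers.* Given a condition $\gamma$ on the variables, let $[\gamma]$ be the set of compatible decisions over $\{0,1\}$ that satisfy $\gamma$. By Lemma 2, exactly one of $q([\gamma])$ and $\bar q([\neg\gamma])$ holds, and $[\mathrm{true}]$ satisfies both $q$ and $\bar q$.

Call a variable $x$ *existential* if $q([x=0])$ holds. Otherwise call it *universal*. In the latter case, $\bar q([x=1])$ holds.

**Lemma 3 (Collision).** *Let $P$ be a $q$-product on $B$ and $S$ a $\bar q$-product on $A$. Choose any function $u_x:A\to B$ for each universal $x$, and any function $v_y:B\to A$ for each existential $y$. Then there are $e\in P$ and $e'\in S$ such that, for every agent $a$,*

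- *$e(a)=u_x(e'(a))$, if $\flat(a)=x$ is universal;*
- *$e'(a)=v_y(e(a))$, if $\flat(a)=y$ is existential.*

*Proof.* We attach to each action a tag from $T$ and a vector of flags from $\{0,1\}^V$. Let $F=\prod_{x\in V}F_x$, where $F_x=[x=0]$ for existential $x$ and $F_x=\top$ otherwise. Let $F'=\prod_{x\in V}F'_x$, where $F'_x=[x=1]$ for universal $x$ and $F'_x=\top$ otherwise. Then
$$(W\cup\{\flat\})\times F\times P\quad\text{satisfies }q,\qquad\qquad W^c\times F'\times S\quad\text{satisfies }\bar q.$$

Let $Z$ relate $(t,f,\beta)\in T\times\{0,1\}^V\times B$ to $(t',f',\alpha)\in T\times\{0,1\}^V\times A$ iff $t=t'$ and the following hold:

- if $t$ is an existential variable and $f(t)=0$, then $\alpha=v_t(\beta)$;
- if $t$ is a universal variable and $f'(t)=1$, then $\beta=u_t(\alpha)$.

Every triple $(t,f,\beta)$ has a partner: take $\alpha=v_t(\beta)$ if $t$ is existential, and take $f'$ constantly $0$ otherwise. Every triple $(t,f',\alpha)$ has a partner too: take $\beta=u_t(\alpha)$ if $t$ is universal, and take $f$ constantly $1$ otherwise.

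Lemma 1 now gives two $Z$-related decisions. Their tag components coincide and belong to $(W\cup\{\flat\})\cap W^c=\{\flat\}$. So each agent $a$ has tag $\flat(a)$. By the definition of $F$ and $F'$, its flag at $\flat(a)$ is $0$ in the first decision if $\flat(a)$ is existential, and $1$ in the second if $\flat(a)$ is universal. Thus, the last components $e\in P$ and $e'\in S$ satisfy the required equations. ∎

*Order.* For a universal $x$ and an existential $y$, draw an arc $x\to y$ if $q([x=y])$ holds. Otherwise $\bar q([x\ne y])$ holds, and we draw an arc $y\to x$.

**Lemma 4 (Acyclicity).** *The resulting graph on $V$ has no directed cycle.*

*Proof.* Suppose that $x_1\to y_1\to x_2\to\dots\to x_m\to y_m\to x_{m+1}=x_1$ is a cycle, with each $x_j$ universal. On $\{0,1\}^m$, consider
$$P=\prod_{j=1}^m[x_j=y_j],\qquad\qquad S=\prod_{j=1}^m[x_{j+1}\neq y_j].$$
These are a $q$-product and a $\bar q$-product, and both consist of compatible decisions. Let every $v_y$ complement all bits, and let every $u_x$ be the map
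$$(\alpha_1,\dots,\alpha_m)\mapsto(1-\alpha_m,\alpha_1,\dots,\alpha_{m-1}).$$
Take $e$ and $e'$ from Lemma 3 and set $b_j=e(x_j)_j$. Using $P$, $v_{y_j}$, and $S$ in turn, we get
$$b_j=e(y_j)_j=1-e'(y_j)_j=e'(x_{j+1})_j.$$
Since $e(x_{j+1})=u_{x_{j+1}}(e'(x_{j+1}))$, it follows that $b_{j+1}=b_j$ for $j<m$, and that $b_1=1-b_m$. This is a contradiction. ∎

**Proof of Theorem 2.** By Lemma 4, we can list $V$ so that all arcs point forward. Quantifying each variable according to its kind gives a prefix $\wp$. Let $\sigma=(\wp,\flat)$. For two variables of opposite kinds, one precedes the other exactly when there is an arc from it to the other.

Let $R$ be a relation on a small set $A$. We identify $A$ with a subset of $C=\{0,1\}^L$, for a small set $L$.

*[$\sigma(R)$ implies $q(R)$.]* Let $(g_y)$ be Skolem functions witnessing $\sigma(R)$, so that the arguments of $g_y$ are the variables $x$ with $x\to y$. Suppose that $q(R)$ fails. Then $R^c$ is a $\bar q$-product with one factor.

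Let $I$ consist of a symbol $*$ and of all arcs $(x,y)$ from a universal to an existential variable. Set $P_*=[\mathrm{true}]$ and $P_{(x,y)}=[x=y]$, and let $P=\prod_{(\iota,l)\in I\times L}P_\iota$. This is a $q$-product on $B=C^I$. It consists of the compatible decisions $e$ such that $e(x)_{(x,y)}=e(y)_{(x,y)}$ for every arc $(x,y)\in I$.

Let $u_x(\alpha)\in C^I$ be the vector with all entries equal to $\alpha$. Let
$$v_y(\beta)=g_y\big((\beta_{(x,y)})_{x\to y}\big)$$
when these entries lie in $A$, and let $v_y(\beta)$ be arbitrary otherwise. Lemma 3 gives $e\in P$ and $e'\in R^c$.

The decision $e'$ is compatible. For agents sharing a universal variable, this is because $e$ is compatible and $u_x$ is injective. For agents sharing an existential one, it is because $e'(a)$ is a function of $e(a)$. For every arc $(x,y)\in I$, we have $e(y)_{(x,y)}=e(x)_{(x,y)}=e'(x)$. Therefore $e'(y)=g_y((e'(x))_{x\to y})$ for every existential $y$. By the choice of the Skolem functions, $e'\in R$, a contradiction.

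*[$q(R)$ implies $\sigma(R)$.]* Suppose that $q(R)$ holds and that Skolem functions $(h_x)$ witness $\bar\sigma(R^c)$. We exchange the roles of the two sides. Let $J$ consist of $*$ and of all arcs $(y,x)$ from an existential to a universal variable. Form a $\bar q$-product $S$ on $C^J$ as above, with factors $[\mathrm{true}]$ and $[x\ne y]$.

Let $v_y(\alpha)\in C^J$ be the vector with all entries equal to $\alpha$. Let $u_x(\beta)$ be the result of applying $h_x$ to the bitwise complements of the entries $\beta_{(y,x)}$, for $y\to x$, when these complements lie in $A$, and let it be arbitrary otherwise. Lemma 3 gives $e\in R$ and $e'\in S$. As before, $e$ is compatible, and the complement of $e'(x)_{(y,x)}$ is $e'(y)_{(y,x)}=e(y)$. So $e(x)=h_x((e(y))_{y\to x})$ for every universal $x$. This gives $e\in R^c$, a contradiction. ∎

## B Proofs of Section 5

We first prove two lemmas, in which $Q$ is monotone and both $Q$ and $\bar Q$ are inductive over $\mathcal K$. A *sink* is a state whose only successor is itself.

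*From induction to products.* Let $\mathcal F$ be the family of sets $I\subseteq\{1,\dots,k\}$ such that $Q$ accepts the tuple having $\top$ at the positions in $I$ and $\emptyset$ elsewhere. Define $\bar{\mathcal F}$ in the same way from $\bar Q$. Then $I\in\bar{\mathcal F}$ iff the complement of $I$ is not in $\mathcal F$.

**Lemma 5 (One Goal).** *There is an index $i$ such that $\mathcal F=\bar{\mathcal F}=\{I:i\in I\}$.*

*Proof.* Both families are non-empty, are upward closed, and omit $\emptyset$. Let $I,J\in\mathcal F$. Consider a finite CGS in which all decisions lead from $s_0$ to $s_1$, and from $s_1$ to a sink $s_2$. Label these three states by the propositions $p_i$ with $i$ in $\{1,\dots,k\}$, in $I$, and in $I\cap J$, respectively.

At the three states, the set of indices $i$ for which $p_i\to\mathsf Xp_i$ holds is $I$, a superset of $J$, and $\{1,\dots,k\}$, respectively. So the premise of the induction rule holds. Its conclusion at $s_0$ says that $I\cap J\in\mathcal F$.

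Thus $\mathcal F$ has a least element $I_0\neq\emptyset$. Likewise, $\bar{\mathcal F}$ has a least element $J_0\ne\emptyset$. For each $i\in I_0$, the complement of $\{i\}$ is not in $\mathcal F$, so $\{i\}\in\bar{\mathcal F}$ and $J_0=\{i\}$. Hence $I_0=J_0$ is a singleton. ∎

We renumber the goals so that this index is $1$.

**Lemma 6 (Products).** *Let $(R_t)_{t\in\Theta}$ be a non-empty countable family of relations on one small set $A$, such that $Q[A,R_t,\top,\dots,\top]$ holds for all $t$. Then $Q[A^\Theta,\prod_tR_t,\emptyset,\dots,\emptyset]$ holds. The same is true of $\bar Q$.*

*Proof.* By Lemma 5, every $R_t$ is non-empty. If $|A|=1$, all of them are full, and the claim amounts to $\{1\}\in\mathcal F$. So let $|A|\ge2$.

Add to the family a countable infinity of dummy indices carrying the full relation, and enumerate the result as $S_0,S_1,\dots$. Build a CGS with action set $A$ and the following states:

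- $s_0$, labeled by all the $p_i$, from which every decision leads to $w_0$;
- $w_j$, for $j\in\mathbb N$, labeled by $p_1$ only, from which the decisions in $S_j$ lead to $w_{j+1}$ and all others lead to $z$;
- an unlabeled sink $z$.

If $\mathcal K$ is the class of finite CGSs, then $A$ is finite, so only finitely many distinct relations occur. We list first those occurring finitely often and then cycle through the others. The sequence $(S_j)$ is then ultimately periodic, and we fold the chain of states $w_j$ into a finite lasso. In either case, the tracks $s_0w_0\cdots w_j$ are pairwise distinct.

The premise of the induction rule holds at $s_0$ because $\{1\}\in\mathcal F$. It holds at each $w_j$ by hypothesis, and trivially at $z$ and at the dummy positions. The conclusion at $s_0$ is
$$(\mathrm{Str}(s_0),\mathrm{Win}(\mathsf Gp_1,s_0),\emptyset,\dots,\emptyset)\in Q.$$
Let $g:\mathrm{Str}(s_0)\to A^\Theta$ restrict a strategy to the tracks $s_0w_0\cdots w_j$ at non-dummy positions. Infinitely many tracks are left out, so the fibers of $g$ have size $\mathfrak c$. Moreover, $\mathrm{Win}(\mathsf Gp_1,s_0)=g^{-1}\prod_tR_t$. The claim follows from Definition 2. The hypotheses are symmetric in $Q$ and $\bar Q$, so it also holds for $\bar Q$. ∎

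*Proofs of theorems.*

**Proof of Theorem 3.** *[3 ⇒ 1].* Define
$$q(A,R)\iff Q[A,R,\emptyset,\dots,\emptyset],\qquad\qquad q'(A,R)\iff\bar Q[A,R,\emptyset,\dots,\emptyset].$$
By Lemma 5, monotonicity, and the remarks after Definition 2, $q$ is an action quantifier. Its dual $\bar q(A,R)$ is $\bar Q[A,R,\top,\dots,\top]$. So $q'$ always implies $\bar q$. On small sets the two coincide, by Lemma 6 for a one-element family.

The factors of a small product can be pulled back along surjections to a common small set. The new product is a pullback of the old one along a surjection. Hence Lemma 6 shows that small products preserve $q$, and that a small product of relations satisfying $\bar q$ satisfies $q'$, and so $\bar q$. Thus $q$ is multiplicative. By Theorem 2, there is a signature $\sigma$ such that, on small sets, $q$ coincides with $\sigma$ and $q'$ coincides with $\bar\sigma$.

Suppose that $\sigma\psi_1$ holds at a state $s$ of a CGS in $\mathcal K$. Take a selection $(R_\rho)$ as in Theorem 1, and let $\Theta$ be the set of tracks that follow it. Two cases arise.

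- $\Theta=\mathrm{Trk}(s)$. Then every path from $s$ follows the selection, so $\mathrm{Win}(\psi_1,s)=\top$. Since $\{1\}\in\mathcal F$, monotonicity gives $Q(\vec\psi)$ at $s$.
- $\Theta\ne\mathrm{Trk}(s)$. The complement of $\Theta$ is closed under extension, so it is infinite. Hence the restriction map $g:\mathrm{Str}(s)\to\mathrm{Ac}^\Theta$ has fibers of size $\mathfrak c$. By Lemma 6,
$$\Big(\mathrm{Str}(s),\ g^{-1}\textstyle\prod_{\rho\in\Theta}R_\rho,\ \emptyset,\dots,\emptyset\Big)\in Q.$$
A profile in this pullback plays a decision of $R_\rho$ at every $\rho\in\Theta$. By induction on the length of prefixes, its play follows the selection, and so satisfies $\psi_1$. Monotonicity gives $Q(\vec\psi)$ at $s$.

If $\sigma\psi_1$ fails at $s$, then $\bar\sigma\neg\psi_1$ holds there. The same argument for $\bar Q$ and $\bar\sigma$ gives $\bar Q(\neg\psi_1,\dots,\neg\psi_k)$, i.e., $Q(\vec\psi)$ fails.

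*[1 ⇒ 2].* Let $\vec R$ be relations on a small set $A$ with $|A|\geq2$. Consider the CGS whose initial state sends a decision $d$ to a sink labeled by $\{p_j:d\in R_j\}$. Item 1, for the goals $\mathsf Xp_j$, shows that $Q[A,\vec R]$ iff $\sigma(A,R_i)$. The selection consisting of empty relations ensures every goal, since no path follows it. Using it for all indices other than $i$, we see that the stepwise condition for $Q$ is exactly Theorem 1 for $\sigma\psi_i$. The same applies to $\bar Q$ and $\bar\sigma$.

*[2 ⇒ 3].* We show that any stepwise quantifier is inductive. For a track $\rho$ ending in a state $t$, let $K^i_\rho$ be the set of decisions $d$ such that $p_i\in\lambda(t)$ implies $p_i\in\lambda(\tau(t,d))$. The premise of the induction rule gives $Q[\mathrm{Ac},K^1_\rho,\dots,K^k_\rho]$ for all $\rho$. The selection $(K^i_\rho)$ ensures $p_i\to\mathsf Gp_i$, so the conclusion follows.

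Now let $k=1$. The implication from Item 2 to Item 4 is immediate.

*[4 ⇒ 3].* We have just seen that $Q$ is inductive. Suppose that $\bar Q(p\to\mathsf Xp)$ holds everywhere, but that $Q(p\wedge\mathsf F\neg p)$ holds at some state. Let $(R_\rho)$ be a selection witnessing the latter, and define $K_\rho$ as above. We have $Q[\mathrm{Ac},R_\rho]$ and $\bar Q[\mathrm{Ac},K_\rho]$, so monotonicity gives $R_\rho\cap K_\rho\neq\emptyset$ for every $\rho$. Hence some path follows both selections. It satisfies both $p\wedge\mathsf F\neg p$ and $p\to\mathsf Gp$, which is impossible.

*[5 ⇒ 3].* If $Q(p\to\mathsf Xp)$ holds everywhere, the set of $p$-states is a post-fixpoint of $Z\mapsto p\wedge Q\mathsf XZ$. So $Q\mathsf Gp$ holds at all $p$-states, and $Q(p\to\mathsf Gp)$ holds everywhere. Since $\mathcal K$ is closed under relabeling, we may apply the law for $\mathsf F$ to $\neg p$. Negating it gives $\bar Q\mathsf Gp\equiv\nu Z.(p\wedge\bar Q\mathsf XZ)$, so $\bar Q$ is inductive as well.

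*[1 ⇒ 5].* By duality, it suffices to prove the law for $\mathsf G$ for every signature. We have $\sigma\mathsf Gp\equiv p\wedge\sigma\mathsf X\mathsf Gp\equiv p\wedge\sigma\mathsf X\sigma\mathsf Gp$, so $\sigma\mathsf Gp$ defines a fixpoint. Let $Y$ be a post-fixpoint. At a track ending in $Y$, select the decisions that lead into $Y$, and elsewhere select all decisions. By Theorem 1, $\sigma\mathsf Gp$ holds throughout $Y$. So the fixpoint is the greatest one. ∎

**Proof of Corollary 1.** Working from the innermost quantifiers outward, replace each $Q(\vec\psi)$ by the sentence $\sigma\psi_i$ of Theorem 3, treating inner sentences as fresh propositions. For a fixed finite $\mathcal Q$, this takes linear time. The remaining claims follow from the properties of SL[1G] recalled in Section 2. ∎

**Proof of Theorem 4.** For finite $A$, let $q(A,R)$ be $Q[A,R]$. Items 1 and 3 of Definition 4 hold by Definitions 1 and 2. In particular, we may pull any two given relations back to a common finite set with at least two elements. In the CGSs below, $p$ labels only a sink $\mathit{good}$, and $\mathit{bad}$ is another sink.

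*Monotonicity.* Suppose that $R\subseteq R'$, that $q(R)$ holds, and that $q(R')$ fails. From a state $s$, send $R$ to $\mathit{good}$, send $R'\setminus R$ back to $s$, and send all other decisions to $\mathit{bad}$. The sentence $Q\mathsf Fp$ holds at $\mathit{good}$ and fails at $\mathit{bad}$. At $s$, it has the same value as $Q\mathsf X\mathsf Fp$, and hence as $Q\mathsf XQ\mathsf Fp$. If $Q\mathsf Fp$ holds at $s$, this value is $q(R')$, which is false. If $Q\mathsf Fp$ fails at $s$, this value is $q(R)$, which is true. Both cases are contradictory.

*Products.* Suppose that $q(R)$ and $q(S)$ hold. From $s_0$, send $R$ to $s_1$. From $s_1$, send $S$ to $\mathit{good}$. Send all other decisions at these two states to $\mathit{bad}$. Then $Q\mathsf Xp$ holds at $s_1$ and fails at $\mathit{bad}$, so $Q\mathsf XQ\mathsf Xp$ holds at $s_0$. By the law, so does $Q\mathsf X\mathsf Xp$. The relation $\mathrm{Win}(\mathsf X\mathsf Xp,s_0)$ is the pullback of $R\times S$ along the restriction of strategies to the tracks $s_0$ and $s_0s_1$. Hence $q(R\times S)$ holds. Applying the law to $\neg\psi$ shows that $\bar Q$ satisfies it too, so $\bar q$ is also preserved by finite products.

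By the finite case of Theorem 2, there is a signature $\sigma$ with $Q\mathsf Xp\equiv\sigma\mathsf Xp$ over finite CGSs. We conclude by induction on the $\mathsf X$-depth of $\psi$. At depth $0$, the relation $\mathrm{Win}(\psi,s)$ is full or empty, and the claim is clear. Otherwise, on paths from a given state $s$, the formula $\psi$ is equivalent to some $\mathsf X\psi'$ with $\psi'$ of smaller depth. At $s$, we then have
$$Q\psi\iff Q\mathsf XQ\psi'\iff\sigma\mathsf X\sigma\psi'\iff\sigma\psi.\qquad∎$$

**Verification of Example 3.** We claim that, in a finite CGS, $Q\mathsf X\psi$ holds at $s$ iff there is an action $\beta$ such that $Q\psi$ holds at $\tau(s,(\alpha,\beta))$ for every action $\alpha$.

If there is such a $\beta$, answer a finite set $Y$ by playing $\beta$ and then, at each successor that $\beta$ allows, a common answer to the continuations of the members of $Y$. Otherwise, for each $\beta$, choose an action $\alpha_\beta$ and a finite set $Y_\beta$ of strategies that has no common answer at $\tau(s,(\alpha_\beta,\beta))$. For each member of each $Y_\beta$, take a strategy that starts with $\alpha_\beta$ and continues as that member at that successor. These finitely many strategies have no common answer at $s$. This proves the claim.

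When $\psi$ is a proposition, the claim identifies the action reading of $Q$ on finite sets with $\exists y\forall x$. Taking a proposition that marks the states satisfying $Q\psi$, we obtain the requantification law. ∎

## C Proofs of Section 6

By Theorem 1, $\sigma\psi$ holds at $s$ iff the following condition is met.

$(\ast)$ To each track $\rho$ from $s$, one can assign a set $F(\rho)$ of successors of its last state, forced there by $\sigma$, so that every path $\pi$ from $s$ with $\pi_{j+1}\in F(\pi_{\le j})$ for all $j$ satisfies $\psi$.

**Lemma 7 (Delegation).** *For every $\mathcal G\in\mathcal K$, there is a $\mathcal G^\natural\in\mathcal K$ with the same states and labels such that, for all $\sigma$, $s$, and $Y$, the signature $\sigma$ forces $Y$ at $s$ in $\mathcal G^\natural$ iff $\sigma^\natural$ forces $Y$ at $s$ in $\mathcal G$.*

*Proof.* Give the countable set $\mathrm{Dc}$ of decisions of $\mathcal G$ the structure of a cyclic group. The actions of $\mathcal G^\natural$ are the triples in $\{0,1\}\times\mathrm{Dc}\times\mathrm{Dc}^{\mathrm{Ag}}$. When each agent $a$ plays $(f_a,d_a,g_a)$, let $h=\sum_ag_a(a)\in\mathrm{Dc}$. The structure $\mathcal G^\natural$ then moves as $\mathcal G$ does under the decision
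$$a\mapsto\begin{cases}d_a(a)&\text{if }f_a=0,\\ h(a)&\text{if }f_a=1.\end{cases}$$

By duality, we may assume that the last variable $z$ of $\sigma$ is universal, so that $\sigma^\natural=\langle\!\langle E\rangle\!\rangle$. If $E$ forces $Y$ in $\mathcal G$ by playing its part of a decision $d$, then $\sigma$ forces $Y$ in $\mathcal G^\natural$: every existential variable plays $(0,d,g)$, for an arbitrary $g$.

Conversely, fix Skolem functions by which $\sigma$ forces $Y$ in $\mathcal G^\natural$. Give every universal variable an action with flag $1$. This determines the existential actions, and these do not depend on $z$. Let $E_0\subseteq E$ be the set of agents whose flag is $0$. Pick an agent $a_0$ bound to $z$, and vary the entry at $a_0$ of the third component of the action of $z$. Exactly one summand of $h$ changes, so $h$ ranges over all of $\mathrm{Dc}$. Thus, every decision of $\mathcal G$ that agrees with $a\mapsto d_a(a)$ on $E_0$ leads into $Y$. So $E_0$, and hence $E$, forces $Y$ in $\mathcal G$. ∎

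**Proof of Theorem 5.** *[1 ⇒ 2].* The collapse leaves each $\langle\!\langle C\rangle\!\rangle$ unchanged. By Lemma 7, the identity is therefore an alternating bisimulation between $\mathcal G$ and $\mathcal G^\natural$. Taking $C=\mathrm{Ag}$, we see that the two structures have the same tracks. By Lemma 7, condition $(\ast)$, and induction on $\varphi$, we get that $\mathcal G^\natural,s\models\varphi$ iff $\mathcal G,s\models\varphi^\natural$. If $\varphi$ is invariant, the left-hand side is equivalent to $\mathcal G,s\models\varphi$.

*[2 ⇒ 3].* This is immediate.

*[3 ⇒ 1].* This is the known invariance of ATL\* [4,2], which can also be read off $(\ast)$. Given a map $F$ at $s$ and a related state $s'$, we build a map $F'$ by induction on tracks. With each track $\rho'$ consistent with $F'$, we associate a pointwise related track $\rho$ consistent with $F$. We let $F'(\rho')$ consist of the successors related to a member of $F(\rho)$, and for each of them we choose one such member to extend $\rho$. On all other tracks, $F'$ allows every successor. Each path consistent with $F'$ is then pointwise related to a path consistent with $F$. Invariance follows by induction on the sentence.

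*[Complexity].* Item 2 holds iff the SL[1G] sentence $\neg(\varphi\leftrightarrow\varphi^\natural)$, which has linear size, is unsatisfiable. This gives membership in 2ExpTime.

For hardness, we reduce from CTL\* unsatisfiability [22]. Given a CTL\* sentence $\chi$, let $r$ be a fresh proposition and set $\varphi=\chi\wedge\sigma_0\mathsf Xr$, where $\sigma_0$ binds all agents to a single existential variable. If $\chi$ is unsatisfiable, then $\varphi$ is trivially invariant.

Otherwise, take a CGS satisfying $\chi$ and add one bit to each action and to each state. Let $r$ hold at the states whose bit is $1$. For $j\in\{0,1\}$, define $\mathcal G_j$ by letting the next state bit be $j$ plus the action bits of the first two agents, modulo $2$. Both structures satisfy $\chi$, since apart from $r$ their transition graphs are bisimilar to the original one. They differ only by a renaming of the actions of the second agent, so the identity is an alternating bisimulation between them. However, $\sigma_0\mathsf Xr$ holds in $\mathcal G_1$ and fails in $\mathcal G_0$. Hence $\varphi$ is not invariant. ∎
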